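\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\expert}{\mathcal{E}}
\newcommand{\llog}{\ell_{\log}}

\title{Exact Regret Exponents for Generalized Thompson Sampling,\\ and the Uniqueness of Bayes' Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thompson Sampling is often run with a tempered likelihood, or with a convenient loss function in place of the likelihood. We determine what this costs in contextual bandits with $N$ experts. For every differentiable, strongly proper, mixable loss and every learning rate, we find the worst-case $T$-step regret up to a factor $T^{o(1)}$. It is governed by two numbers, the largest and the smallest curvature of the loss relative to logarithmic loss. Even when the prior is correct, raising the likelihood to a power $\eta\le2$ gives regret $\sqrt{TN^{|\eta-1|}}$. Square loss gives $\min\{\sqrt{NT},T^{2/3}\}$ under the best tuning of the learning rate and of uniform exploration. The $T^{2/3}$ bound of Li (2013) for Generalized Thompson Sampling is therefore tight. We also show that Bayes' rule is the only exponentiated update with a differentiable loss whose Bayes regret is $\sqrt T$ up to logarithmic factors. Every other one has linear Bayes regret on a two-armed problem with i.i.d.\ contexts, a correct prior and polynomially many experts.
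\end{abstract}

\section{Introduction}

Thompson Sampling~\cite{Thompson} draws a model from the posterior and acts as if that model were true. In applications the distribution being sampled is often not a true posterior: the likelihood is raised to a power, or replaced by a surrogate such as square loss. Li~\cite{Li} formalized these variants as \emph{Generalized Thompson Sampling}, in which experts are weighted exponentially according to an arbitrary prediction loss. With some uniform exploration added, he proved regret bounds of order $T^{2/3}\sqrt{\ln N}$ for a uniform prior on $N$ experts. He suggested that the Bayesian meaning of the weights is not what makes Thompson Sampling work, and asked whether a finer analysis would reduce $T^{2/3}$ to $\sqrt T$.

Much has since been learned about the exact Bayes update. With $K$ arms and a correct prior, its Bayes regret is $O(\sqrt{KT\ln N})$~\cite{RVR,Neu}. It is sensitive to errors in the prior~\cite{LiuLi,Simchowitz}. Liu and Li~\cite{LiuLi} showed that the regret can be $\Omega(\sqrt{T/p})$ when the true model has prior mass $p$, and matched this bound for two models under a smoothness condition. Zhang~\cite{Zhang} gave an example with $N=T$ and linear frequentist regret. The frequentist rate $\sqrt{KT\ln N}$ is attained by methods outside Li's family, which change the arm-selection rule~\cite{FR} or reward experts for optimism~\cite{Zhang}.

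Less is known about the effect of the update itself. Tempered posteriors have been analyzed in multi-armed and linear bandits~\cite{Jaiswal23,Jaiswal26}. Approximate inference can cause linear regret~\cite{Phan}, and underestimating the noise can cause polynomial regret~\cite{FanGlynn}. Closest to our work, Hamidi and Bayati~\cite{HB} showed that Gaussian linear Thompson Sampling with a mismatched noise variance or prior can have linear Bayes regret in dimension $\Omega(\ln T)$. These results concern particular models and updates. To our knowledge, they leave open which losses retain the Bayesian guarantee and how much is lost by those that do not.

This paper answers both questions. To a loss and a learning rate we attach two numbers $\tau_-\le1\le\tau_+$, which bracket the curvature of the scaled loss relative to logarithmic loss. Both equal $1$ only for Bayes' rule. Suppose the algorithm's prior is uniform on $N$ experts and the true expert is uniform on $M$ of them. The case $M=N$ is Bayes regret with a correct prior, and $M=1$ is frequentist regret. We prove that, without uniform exploration, the worst-case regret is
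\[
T^{1+o(1)}\,\min\Big\{1,\ \frac{N^{\tau_+}}{M^{\tau_-}\,T}\Big\}^{1/\max\{2,\tau_+\}} .
\]
Thus any fixed departure from Bayes' rule turns the logarithmic dependence on $N$ into a polynomial one. We also find the best regret attainable by tuning the learning rate and the exploration rate, and this answers Li's question in the negative. These results allow adaptively chosen contexts, as in~\cite{Li}. A separate construction shows that Bayes' rule remains unique when contexts are i.i.d.

The usual proofs of Bayes regret bounds use the fact that the sampled expert and the true expert have the same conditional law. This fails for any other update. Our upper bound replaces it with an inequality for the \emph{rank} of the true expert, combined with a splitting of the loss into a multiple of logarithmic loss and a mixable remainder. The lower bound uses sequential tests to drive the weights away from the posterior by the largest factor that the upper bound permits.

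\section{Preliminaries}

There are $K\ge2$ arms, $N\ge2$ experts and $T\ge2$ steps. Expert $j$ predicts a mean reward $f_j(x,a)\in(0,1)$ for arm $a$ in context $x$, and recommends an arm $\expert_j(x)\in\arg\max_af_j(x,a)$. A true expert $I$ is drawn from a distribution $\mathbf p^*$. At step $t=1,\dots,T$:
\begin{itemize}
\item A context $x_t$ is drawn from a distribution determined by $(x_u,a_u,r_u)_{u<t}$.
\item The learner picks an arm $a_t$ and receives a reward $r_t\in\{0,1\}$ with mean $f_I(x_t,a_t)$.
\end{itemize}
An \emph{instance} consists of the experts and the rule that generates contexts. The rule may be designed with knowledge of $\mathbf p^*$ and of the algorithm, but it does not observe $I$. When $\mathbf p^*$ is a point mass this is no restriction. The regret is
\[
R=\E\sum_{t=1}^T\big(f_I(x_t,\expert_I(x_t))-f_I(x_t,a_t)\big),
\]
where the expectation includes the draw of $I$. Every summand is nonnegative. The learner is given a prior $\mathbf p$ with full support, which need not equal $\mathbf p^*$. We write $r\sim f$ for a Bernoulli variable with mean $f$.

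\section{Generalized Thompson Sampling}

A \emph{loss} is a function $\ell:(0,1)\times\{0,1\}\to\mathbb R$ that is continuously differentiable in its first argument. Algorithm~\ref{alg} is the family introduced in~\cite{Li}. Thompson Sampling is the member with $\eta=1$, $\gamma=0$ and the logarithmic loss $\llog(f,r)=-r\ln f-(1-r)\ln(1-f)$.

\begin{algorithm}[h]
\caption{Generalized Thompson Sampling~\cite{Li}}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} loss $\ell$, learning rate $\eta>0$, exploration rate $\gamma\in[0,1]$, prior $\mathbf p$
\FOR{$t=1,\dots,T$}
\STATE Let $L_{j,t}=\sum_{u<t}\ell(f_j(x_u,a_u),r_u)$, and let $\bar w_{j,t}\propto p_je^{-\eta L_{j,t}}$ be a probability vector
\STATE Observe $x_t$, and let $\bar w_t(a)$ be the total weight of the experts with $\expert_j(x_t)=a$
\STATE Draw $a_t$ from $P_t(a)=(1-\gamma)\bar w_t(a)+\gamma/K$, and observe $r_t$
\ENDFOR
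\end{algorithmic}
\end{algorithm}

A loss is \emph{proper} if, for every $f$, the function $g\mapsto\E_{r\sim f}\,\ell(g,r)$ is minimized at $g=f$. The first-order condition then gives the classical representation~\cite{Savage}
\begin{equation}\label{eq:rep}
\ell(f,r)-\ell(g,r)=\int_f^g c(z)\,\frac{r-z}{z(1-z)}\,dz
\end{equation}
with a continuous function $c\ge0$. We call $c$ the \emph{curvature} of $\ell$. It is linear in $\ell$. Logarithmic loss has $c\equiv1$, and square loss has $c(z)=2z(1-z)$. Put $c_-=\inf c$ and $c_+=\sup c$. A proper loss is \emph{regular} if it satisfies two conditions:
\begin{itemize}
\item[(C1)] (Strong properness) There is $\lambda>0$ with $c(z)\ge\lambda z(1-z)$ for all $z$.
\item[(C2)] (Mixability) $c_+<\infty$.
\end{itemize}
These play the roles of informativeness and self-boundedness in~\cite{Li}. The number $1/c_+$ is the mixability constant of the loss~\cite{Vovk,vERW}. The number $c_-$ is the largest multiple of $\llog$ that can be subtracted from $\ell$ while leaving a proper loss. Define
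\[
\tau_-=\min\{1,\eta c_-\},\qquad \tau_+=\max\{1,\eta c_+\},\qquad m=\max\{2,\tau_+\}.
\]

\section{Analysis}

We use the following notation, and drop the index $t$ when it is clear.
\begin{itemize}
\item $F_t=(x_1,a_1,r_1,\dots,x_{t-1},a_{t-1},r_{t-1},x_t)$ is the history, and $a_t^*=\expert_I(x_t)$ is the optimal arm.
\item $\Delta_{j,t}=f_I(x_t,a^*_t)-f_I(x_t,\expert_j(x_t))$ and $y_t=(1-\gamma)\sum_j\bar w_{j,t}\Delta_{j,t}\in[0,1]$. Hence $R\le\gamma T+\E\sum_ty_t$.
\item $h_{j,t}=\sum_aP_t(a)\,(f_j(x_t,a)-f_I(x_t,a))^2$ is the prediction error of expert $j$.
\item $R^*(\eta,\gamma)$ is the supremum of $R$ over all instances, when $\mathbf p$ is uniform on $N$ experts and $\mathbf p^*$ is uniform on $M$ of them.
\end{itemize}

\subsection{Main Theorems}

\begin{theorem}[Exact exponent]\label{thm:main}
Fix a regular loss, $\eta>0$, $K\ge2$ and $k\ge1$. As $T\to\infty$, uniformly over $2\le N\le T^k$ and $1\le M\le N$,
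\[
R^*(\eta,0)=T^{1+o(1)}\min\{1,D/T\}^{1/m},\qquad\text{where } D=N^{\tau_+}/M^{\tau_-}.
\]
\end{theorem}

For $\tau_+\le2$ the rate is $\min\{T,\sqrt{TD}\}$. In terms of the entropy $H(\mathbf p^*)=\ln M$ and the divergence $d_{\mathrm{KL}}(\mathbf p^*,\mathbf p)=\ln(N/M)$,
\[
\ln D=(\tau_+-\tau_-)\,H(\mathbf p^*)+\tau_+\,d_{\mathrm{KL}}(\mathbf p^*,\mathbf p).
\]
These are the two quantities in the Bayes regret bound of~\cite{Li}. Without uniform exploration they enter the regret exponentially, and the entropy term vanishes only for Bayes' rule. Theorem~\ref{thm:main} is the combination of Theorems~\ref{thm:upper} and~\ref{thm:lower} below with the trivial bound $R\le T$.

The second result needs neither adaptive contexts nor a proper loss. It is proved in the appendix.

\begin{theorem}[Uniqueness of Bayes' rule]\label{thm:iid}
Let $\ell$ be any loss and let $\eta>0$. Suppose that $\eta\ell(f,r)-\llog(f,r)$ is not a function of $r$ alone. Then there are $k,c_0>0$ with the following property. For all large $T$ and every $\gamma\in[0,1]$, there is a two-armed instance with i.i.d.\ contexts, $N\le T^k$ experts and $\mathbf p=\mathbf p^*$ uniform, on which
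\[
R\ge c_0\min\big\{T,\ \gamma T+\sqrt{T/\gamma}\big\}.
\]
In particular, $R\ge c_0T$ when $\gamma=0$, and $R\ge c_0T^{2/3}$ for every $\gamma$.
\end{theorem}

In the excluded case the weights are the Bayes posterior. With $\gamma=0$, the regret on all such instances is then $O(\sqrt{T\ln T})$~\cite{Neu}.

\subsection{Upper Bound}

The upper bound holds for arbitrary priors. Let
\[
n=\max_j\frac1{p_j},\qquad\Gamma=\max_j\frac{p^*_j}{p_j},\qquad D=n^{\tau_+-\tau_-}\,\Gamma^{\tau_-}\ge1,\qquad\Lambda=\ln(enT).
\]
For the priors of Theorem~\ref{thm:main} we have $n=N$ and $\Gamma=N/M$, so the two definitions of $D$ agree.

\begin{theorem}\label{thm:upper}
For every regular loss, every instance and all $\mathbf p,\mathbf p^*,\eta,\gamma$,
\[
R\le\gamma T+C\Lambda^2\,T\,(KD/T)^{1/m}.
\]
If $\tau_+=1$ and $\gamma>0$, then also $R\le\gamma T+C\Lambda\sqrt{KT/\gamma}$. The constant $C$ depends only on upper bounds for $\tau_+$ and $1/(\eta\lambda)$.
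\end{theorem}

We need three lemmas. The first is a quantitative form of the known supermartingale property of mixable proper losses~\cite{Chernov}.

\begin{lemma}\label{lem:mix}
Let $\psi$ be a proper loss whose curvature $b$ satisfies $\lambda'z(1-z)\le b(z)\le1-\epsilon$, where $\lambda'\ge0$ and $\epsilon\in[0,1]$. Then for all $f,g\in(0,1)$,
\[
\E_{r\sim f}\,e^{\psi(f,r)-\psi(g,r)}\le1-\lambda'\epsilon\,(f-g)^2/6 .
\]
\end{lemma}

\begin{proof}
By symmetry assume $g>f$. For $z\in[f,g]$ put
\[
u(z)=f\exp\Big(\int_f^z\frac{b(y)}y\,dy\Big),\qquad v(z)=(1-f)\exp\Big(-\int_f^z\frac{b(y)}{1-y}\,dy\Big).
\]
By \eqref{eq:rep} the expectation equals $(u+v)(g)$, while $(u+v)(f)=1$. Since $b\le1-\epsilon$,
\[
\frac{u(z)}z\le\Big(\frac fz\Big)^\epsilon\le1-\epsilon\,\frac{z-f}z,\qquad
\frac{v(z)}{1-z}\ge\Big(\frac{1-f}{1-z}\Big)^\epsilon\ge1+\epsilon\,\frac{z-f}{1-f}.
\]
Also $\frac1z+\frac1{1-f}\ge\frac1{z(1-f)}$. Therefore
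\[
-(u+v)'(z)=b(z)\Big(\frac{v(z)}{1-z}-\frac{u(z)}z\Big)\ge\lambda'\epsilon\,(z-f)\frac{1-z}{1-f}\ge\lambda'\epsilon\,(z-f)\frac{g-z}{g-f}.
\]
Integrating over $[f,g]$ gives the claim.
\end{proof}

The second lemma is a decoupling step of the kind used in~\cite{RVR,Zhang}.

\begin{lemma}\label{lem:step}
At every step, $y_t^2\le\big(K+\min\{1/\bar w_t(a_t^*),\,K/\gamma\}\big)\sum_j\bar w_{j,t}h_{j,t}$.
\end{lemma}

\begin{proof}
Write $a_j=\expert_j(x_t)$ and omit $x_t$. If $a_j=a^*$, then $\Delta_j=0$. Otherwise $f_j(a_j)\ge f_j(a^*)$ gives $\Delta_j\le|f_j(a^*)-f_I(a^*)|+|f_j(a_j)-f_I(a_j)|$. In both cases the Cauchy--Schwarz inequality gives $\Delta_j^2\le h_j\,(1/P(a^*)+1/P(a_j))$. Applying it again,
\[
\Big(\sum_j\bar w_j\Delta_j\Big)^2\le\Big(\sum_j\bar w_jh_j\Big)\Big(\frac1{P(a^*)}+\sum_{a:\,\bar w(a)>0}\frac{\bar w(a)}{P(a)}\Big).
\]
Multiply by $(1-\gamma)^2$, and use $P(a)\ge(1-\gamma)\bar w(a)$ and $P(a)\ge\gamma/K$.
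\end{proof}

The main difficulty is that $\bar w_t(a^*_t)$ may be small. For any loss $\psi$, define
\[
U^\psi_{j,t}=\exp\sum_{u<t}\Big(\psi(f_I(x_u,a_u),r_u)-\psi(f_j(x_u,a_u),r_u)\Big),\qquad W^\psi_t=\sum_jp_jU^\psi_{j,t}.
\]
Write $U_{j,t}=U^{\eta\ell}_{j,t}$, so that $\bar w_{j,t}\propto p_jU_{j,t}$, and write $Z_t=W_t^{\llog}$. Every expert whose cumulative loss is at most that of $I$ has $U_{j,t}\ge1$. The next lemma shows that such experts have a large prior mass whenever $Z_t$ is large, even if we count only those that recommend $a_t^*$. Let
\[
\zeta_{i,t}=\frac1{K\,\mathbf p\{j:L_{j,t}\le L_{i,t},\ \expert_j(x_t)=\expert_i(x_t)\}}+\frac1{\mathbf p\{j:L_{j,t}\le L_{i,t}\}}\ \le\ 2n,
\qquad\rho_t=\zeta_{I,t}Z_t .
\]
The proof uses a harmonic sum, as in Ar{\i}kan's guessing inequality~\cite{Arikan}. It is the only place where the relation between $\mathbf p$ and $\mathbf p^*$ matters.

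\begin{lemma}\label{lem:rank}
For every $t$, $\E\rho_t\le2\Gamma\Lambda$.
\end{lemma}

\begin{proof}
Since $\rho_t\ge0$ and $\mathbf p^*\le\Gamma\mathbf p$, it suffices to prove $\E\rho_t\le2\Lambda$ when the same instance is run with $I\sim\mathbf p$. Contexts and arms depend on $I$ only through past observations. Hence $\pi_i=\Pr(I=i\mid F_t)$ is proportional to $p_i$ times the likelihood of the rewards under expert $i$. Consequently $Z_t=p_I/\pi_I$, and
\[
\E[\rho_t\mid F_t]=\sum_ip_i\zeta_{i,t}.
\]
Take any nonempty set $G$ of experts, list it in increasing order of $L_{j,t}$, and let $q_1<q_2<\cdots$ be the partial sums of the prior masses. Then
\[
\sum_{i\in G}\frac{p_i}{\mathbf p\{j\in G:L_{j,t}\le L_{i,t}\}}\le1+\sum_{l\ge2}\frac{q_l-q_{l-1}}{q_l}\le1+\ln\frac1{q_1}\le\Lambda .
\]
Apply this to each of the at most $K$ sets of experts that share a recommendation, and to the set of all experts.
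\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Step 1: two supermartingales.} Let $s=\tau_++1/\Lambda$, and consider the losses
\[
\phi=\frac{\eta\ell}s,\qquad\psi=\frac{\eta\ell-\tau_-\llog}{s-\tau_-}.
\]
The curvature of $\phi$ lies between $(\eta\lambda/s)\,z(1-z)$ and $1-1/(s\Lambda)$. The curvature of $\psi$ lies in $[0,1]$. Put
\[
S_t=W^\phi_t,\qquad Q_t=W_t^\psi,\qquad v_{j,t}=\frac{p_jU^\phi_{j,t}}{S_t},\qquad\bar h_t=\sum_jv_{j,t}h_{j,t},\qquad\kappa=\frac{\eta\lambda}{6s^2\Lambda}.
\]
Lemma~\ref{lem:mix}, averaged over $a_t\sim P_t$, gives
\[
\E[S_{t+1}\mid F_t,I]\le S_te^{-\kappa\bar h_t},\qquad\E[Q_{t+1}\mid F_t,I]\le Q_t .
\]
Since $S_1=1$ and $S_{T+1}\ge p_I\ge1/n$, we have $\E\exp(\kappa\sum_t\bar h_t)\le n$. Since $Q_1=1$, the maximum $Q^*=\max_tQ_t$ satisfies $\Pr(Q^*>u)\le1/u$ by Ville's inequality. It follows that the event
\[
\Omega=\Big\{\sum_t\bar h_t\le\Lambda/\kappa\ \text{ and }\ Q^*\le T\Big\}
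\]
has probability at least $1-2/T$, and that $\E\min\{Q^*,T\}\le1+\ln T\le\Lambda$. The complement of $\Omega$ contributes at most $2$ to $\E\sum_ty_t$.

\emph{Step 2: a pathwise bound.} Since $U_j=(U_j^\phi)^s$ and $s\ge1$,
\begin{equation}\label{eq:pu}
p_jU_j=p_j^{1-s}(Sv_j)^s\le n^{s-1}S^sv_j .
\end{equation}
The loss $\phi$ is a convex combination of $\llog$ and $\psi$, with weight $\tau_-/s$ on $\llog$. H\"older's inequality therefore gives
\begin{equation}\label{eq:holder}
S^s\le Z^{\tau_-}Q^{s-\tau_-}.
\end{equation}
Now $\bar w_j/\bar w(a^*)=p_jU_j/\sum_{i:\,\expert_i(x_t)=a^*}p_iU_i$ and $\bar w_j=p_jU_j/\sum_ip_iU_i$. Keeping only the terms with $U_i\ge1$ in the denominators, we obtain $\bar w_j/\bar w(a^*)+K\bar w_j\le K\zeta_I\,p_jU_j$. By Lemma~\ref{lem:step}, \eqref{eq:pu}, \eqref{eq:holder} and $\zeta_I\le2n$,
\begin{equation}\label{eq:key}
y_t^2\ \le\ K\zeta_{I,t}\,n^{s-1}Z_t^{\tau_-}Q_t^{s-\tau_-}\,\bar h_t\ \le\ 2K\,n^{s-\tau_-}\,\rho_t^{\tau_-}\,Q_t^{s-\tau_-}\,\bar h_t .
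\end{equation}

\emph{Step 3: summation.} Let $\mu=\max\{2,s\}$ and $\bar\rho=\frac1T\sum_t\rho_t$. Since $(\tau_-+1)/\mu\le1$, H\"older's inequality for the average over $t$ gives
\[
\frac1T\sum_t\rho_t^{\tau_-/\mu}\,\bar h_t^{1/\mu}\le\bar\rho^{\,\tau_-/\mu}\Big(\frac1T\sum_t\bar h_t\Big)^{1/\mu}.
\]
We have $y_t\le(y_t^2)^{1/\mu}$ because $y_t\in[0,1]$. So on $\Omega$, \eqref{eq:key} yields
\[
\sum_ty_t\le T\Big(\frac{2Kn^{s-\tau_-}\Lambda}{\kappa T}\Big)^{1/\mu}\,\bar\rho^{\,\tau_-/\mu}\,\min\{Q^*,T\}^{(s-\tau_-)/\mu}.
\]
The last two exponents sum to $s/\mu\le1$. Take expectations using H\"older's inequality, Lemma~\ref{lem:rank} and $n^{1/\Lambda}\le e$:
\[
\E\sum_ty_t\le2+T\Big(\frac{24e\,s^2\Lambda^{2+s}}{\eta\lambda}\cdot\frac{KD}T\Big)^{1/\mu}.
\]
If $KD\ge T$, the first claim is trivial. Otherwise $(KD/T)^{1/\mu}\le e\,(KD/T)^{1/m}$, because $KD\ge1$ and $0\le1/m-1/\mu\le1/\Lambda$. Since $(2+s)/\mu\le2$, the first claim follows.

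For the second claim, let $\tau_+=1$. Jensen's inequality gives $\sum_jp_jU_j\ge S^s$, so \eqref{eq:pu} gives $\bar w_j\le ev_j$. By Lemma~\ref{lem:step}, $y_t^2\le2eK\bar h_t/\gamma$. Hence $\sum_ty_t\le\sqrt{2eKT\Lambda/(\kappa\gamma)}$ on $\Omega$.
\end{proof}

\subsection{Lower Bound}

We return to the priors of Theorem~\ref{thm:main}. The next bound is uniform in $\eta$ and $\gamma$, so it also covers parameters chosen as functions of $T$, $N$ and $M$.

\begin{theorem}\label{thm:lower}
Fix a regular loss, $K\ge2$, $k\ge1$ and $\epsilon\in(0,1)$. For all sufficiently large $T$, the following hold for all $2\le N\le T^k$, $1\le M\le N$, $\eta>0$ and $\gamma\in[0,1]$:
\begin{align}
R^*(\eta,\gamma)&\ge T^{-\epsilon}\max\Big\{\gamma T,\ \min\Big\{T,\sqrt{T/(\gamma+1/D)}\Big\}\Big\},\label{eq:lowa}\\
R^*(\eta,0)&\ge T^{1-\epsilon}\min\{1,D/T\}^{1/m}.\label{eq:lowb}
\end{align}
\end{theorem}

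Let $A$ consist of $\min\{M,\lfloor N/2\rfloor\}$ experts from the support of $\mathbf p^*$, and let $B$ contain all other experts. Then $|A|\ge M/3$, $|B|\ge N/2$ and $\Pr(I\in A)\ge1/3$. The \emph{odds} are the total weight of $A$ divided by that of $B$. Initially they are at most $\min\{1,2M/N\}$. We first make the odds small although $I\in A$, and then offer a good arm that only $A$ recommends. This two-stage plan is also used in~\cite{HB}. The work lies in reaching the factor $D$.

\paragraph{Tests.} Fix $f\in(0,1)$ and let $\xi(r)=\ell(f,r)-\ell(g,r)$. By \eqref{eq:rep}, for fixed $\theta>0$ and $g\to f$,
\[
\E_{r\sim f}\,e^{\xi(r)/\theta}=1+\frac{(g-f)^2}{2f(1-f)}\cdot\frac{c(f)\,(c(f)-\theta)}{\theta^2}+o\big((g-f)^2\big).
\]
The middle term changes sign at $\theta=c(f)>0$. By the intermediate value theorem, there are $g\ne f$ and $\theta$ arbitrarily close to $c(f)$ such that
\begin{equation}\label{eq:triple}
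\E_{r\sim f}\,e^{\xi(r)/\theta}=1,\qquad|\xi|\le\theta\ln2 .
\end{equation}
Fix such a triple $(f,g,\theta)$ and an integer $q\ge2$, and put $\nu=\eta\theta$.

A \emph{test} of a set $G$ of experts repeats a context in which the members of $G$ predict $g$ for every arm and all other experts predict $f$ for every arm. Let $Y$ be the running product of $e^{\xi(r)/\theta}$ over the rewards of the test. The test stops and \emph{succeeds} as soon as $Y\ge q$. It \emph{fails} if this does not happen within $n_0$ steps. At the end $Y\le2q$, and the weights in $G$ have been multiplied by $Y^\nu$ relative to the others. Given $I$, tests of prescribed sets have independent outcomes, since the rewards do not depend on the chosen arms.

\begin{lemma}\label{lem:test}
There is a choice $n_0=O(1+1/\eta)$ such that, if $I\notin G$, the test succeeds with probability at least $1/(3q)$. If in addition $\nu<1$, then $\E Y^\nu\le3q^{\nu-1}$. The implied constant depends only on $\ell$, the triple and $q$.
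\end{lemma}

\begin{proof}
The function $\varphi(u)=\E_{r\sim f}\,e^{u\xi/\theta}$ is strictly convex with $\varphi(0)=\varphi(1)=1$. Hence $\alpha=1-\varphi(1/2)>0$, and $\varphi(u/2)\le1-\alpha u$ for $u\in[0,1]$. On failure, $Y<q$ and $Y$ is a product of $n_0$ factors, so
\[
\E[Y^u;\ \text{failure}]\le q^{u/2}\varphi(u/2)^{n_0}\le qe^{-\alpha un_0}.
\]
Take $n_0=\lceil\ln(3q^2)/(\alpha\min\{1,\nu\})\rceil$. The bound is then at most $1/(3q)$ for both $u=1$ and $u=\min\{1,\nu\}$. Optional stopping gives $\E Y=1$. As $q\le Y\le2q$ on success, the success probability lies between $1/(3q)$ and $1/q$. For $\nu<1$ we get $\E Y^\nu\le(2q)^\nu/q+1/(3q)\le3q^{\nu-1}$.
\end{proof}

\begin{lemma}\label{lem:distort}
Fix a regular loss, $k\ge1$ and $\epsilon\in(0,1)$. For all sufficiently large $T$, the following holds for all $M\le N\le T^k$, $\eta\ge T^{\epsilon-1}$ and $\delta\in[1/T,1]$. There is a sequence of tests, lasting at most $T/2$ steps, such that given any $I\in A$, with probability at least $\delta T^{-\epsilon}$ the final odds are at most $e^{-\eta}\,T^\epsilon\delta^{\eta c_+}/D$.
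\end{lemma}

\begin{proof}
Let $\beta=\epsilon\min\{1,c_+\}/(16(2k+1))$, and fix an integer $q$ with $q^\beta\ge5$. Choose a \emph{low} and a \emph{high} triple satisfying \eqref{eq:triple}, with $|\theta_--c_-|\le\beta$ and $|\theta_+-c_+|\le\beta$ respectively. These choices do not depend on $T$ or $\eta$. Put $\nu_\pm=\eta\theta_\pm$.

To \emph{scan} a set $G$, let $d=\lfloor\log_q|G|\rfloor$ and label the members of $G$ as evenly as possible by strings in $\{1,\dots,q\}^d$. Each string then labels a fraction of $G$ between $q^{-d}/2$ and $2q^{-d}$. For every position $l\le d$ and symbol $b\le q$, test the members whose label has $b$ in position $l$. Call the outcome $Y_{l,b}$.

\emph{Phase 1.} If $\nu_-<1$, scan $A$ with the low triple. The odds are multiplied by at most
\[
2\prod_{l\le d}\Big(\frac1q\sum_bY_{l,b}^{\nu_-}\Big).
\]
In each position exactly one tested set contains $I$, and for that set $Y^{\nu_-}\le2q^{\nu_-}$. By Lemma~\ref{lem:test}, each of the independent factors in the product has mean at most $5q^{\nu_--1}$. We have $5^d\le N^\beta$ and $q^d\ge M/(3q)$. By Markov's inequality, with probability at least $1/2$ the odds are multiplied by at most $12qN^\beta M^{\nu_--1}$. Since $\min\{1,\nu_-\}\le\tau_-+\eta\beta$, the multiplier is then at most
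\[
12q\,N^{\beta+\eta\beta}M^{\tau_--1},
\]
and this bound also holds if the phase is skipped. The members of $B$ still have equal weights.

\emph{Phase 2.} If $\nu_+>1$, scan $B$ with the high triple. In each position, some test succeeds with probability at least $1-(1-1/(3q))^q\ge1/4$. This happens in all positions with probability at least $4^{-d}\ge N^{-\beta}$. In that case some label gains a factor of at least $q^{\nu_+d}$, so $B$ gains at least $\frac12q^{(\nu_+-1)d}$. Since $q^d\ge N/(2q)$ and $\max\{1,\nu_+\}\ge\tau_+-\eta\beta$, the odds are multiplied by at most
\[
2(2q)^{\nu_+}N^{\eta\beta}N^{1-\tau_+}.
\]
Again the bound also holds if the phase is skipped.

\emph{Phase 3.} Test the whole of $B$ with the high triple, $d'=\lceil\log_q(T^{\epsilon/4}/\delta)\rceil$ times. All these tests succeed with probability at least $(3q)^{-d'}\ge(\delta T^{-\epsilon/4}/q)^{1+\beta}$. Since $\delta\ge1/T$ and $\theta_+\ge c_+-\beta\ge c_+/2$, the odds are then multiplied by at most
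\[
(\delta T^{-\epsilon/4})^{\nu_+}\le\delta^{\eta c_+}\,T^{\eta\beta-\eta\epsilon c_+/8}.
\]

The three events occur together with probability at least $\delta T^{-(k+1)\beta-\epsilon/2}/(2q^2)$, which exceeds $\delta T^{-\epsilon}$ for large $T$. Multiplying the three bounds by the initial odds $2M/N$, we find that the final odds are at most
\[
\frac{\delta^{\eta c_+}}D\cdot48qN^\beta\cdot\Big[(2q)^{\theta_+}\,T^{(2k+1)\beta-\epsilon c_+/8}\Big]^\eta .
\]
For large $T$, $48qN^\beta\le T^\epsilon$ and the bracket is at most $1/e$. Finally, there are $O(\ln T)$ tests, each of length $O(T^{1-\epsilon})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If all experts predict $3/4$ for one arm and $1/4$ for the rest, then $R\ge\gamma T/4$. This accounts for the term $\gamma T$.

For the other terms, consider the following \emph{final context}, with a parameter $\Delta\le1/4$. For one \emph{risky} arm, $A$ predicts $1/2+\Delta$ and $B$ predicts $1/2-\Delta$. For the remaining \emph{safe} arms, all experts predict $1/2$. Condition on a value $I\in A$. A safe pull costs $\Delta$ and leaves the odds unchanged. A risky pull adds $\eta\chi$ to the log-odds, where $\chi=\ell(\frac12-\Delta,r)-\ell(\frac12+\Delta,r)$. By \eqref{eq:rep}, $|\chi|\le C\Delta$ and $|\E\chi|\le C\Delta^2$, with $C$ depending only on $\ell$. Let $c_1>0$ be a constant that is sufficiently small in terms of $C$.

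Suppose first that $\eta<T^{\epsilon-1}$. Show the final context at every step, with $\Delta=c_1T^{-\epsilon}$. The log-odds never exceed $\eta TC\Delta\le1$, so every pull is safe with probability at least $1/4$. Thus $R=\Omega(T^{1-\epsilon})$.

Now let $\eta\ge T^{\epsilon-1}$. Run the tests of Lemma~\ref{lem:distort}, and show the final context for all remaining steps, of which there are at least $T/2$. Put $\omega=T^\epsilon\delta^{\eta c_+}/D\le T^\epsilon$. Let $J=\lceil2T(\omega+\gamma)\rceil$ if this is at most $T/4$, and let $J=T$ otherwise. In both cases $J=O(1+T(\omega+\gamma))$. Set $\Delta=c_1/\sqrt J$.

Draw the rewards of the successive risky pulls in advance. By Kolmogorov's inequality, with probability at least $1/2$ the first $J$ partial sums of $\chi$ are all at most $1$. Condition on such a sequence of rewards and on the event of Lemma~\ref{lem:distort}. Then the odds are at most $\omega$ until the $J$th risky pull.
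\begin{itemize}
\item If $J\le T/4$, the number of risky pulls, truncated at $J$, has mean at most $T(\omega+\gamma)\le J/2$. So with probability at least $1/2$ there are at least $T/4$ safe pulls.
\item If $J=T$, every pull is safe with probability at least $(1-\gamma)/(1+\omega)+\gamma/2\ge T^{-\epsilon}/4$.
\end{itemize}
In both cases the conditional regret is $\Omega(\Delta T^{1-\epsilon})$. Removing the conditioning,
\[
R=\Omega\Big(\delta\,T^{-3\epsilon}\min\Big\{T,\sqrt{T/(\gamma+\delta^{\eta c_+}/D)}\Big\}\Big).
\]
Run the whole argument with $\epsilon/4$ in place of $\epsilon$. The choice $\delta=1$ gives \eqref{eq:lowa}, which implies \eqref{eq:lowb} when $\tau_+\le2$. When $\tau_+>2$ and $\gamma=0$, take $\delta=\min\{1,D/T\}^{1/\tau_+}$. Then $\delta^{\eta c_+}/D\le1/T$, and \eqref{eq:lowb} follows.
\end{proof}

The two bounds also identify the best that tuning can achieve.

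\begin{corollary}\label{cor:tuned}
Fix a regular loss, $K\ge2$ and $k\ge1$. Uniformly over $2\le N\le T^k$ and $1\le M\le N$,
\[
\inf_{\eta>0,\ \gamma\in[0,1]}R^*(\eta,\gamma)=T^{o(1)}\min\Big\{\sqrt{TN/M^{c_-/c_+}},\ T^{2/3}\Big\}.
\]
This rate is attained with $\eta=1/c_+$ and $\gamma\in\{0,T^{-1/3}\}$.
\end{corollary}

\begin{proof}
Let $D_0=N/M^{c_-/c_+}\ge1$ be the value of $D$ at $\eta=1/c_+$. The upper bound follows from the two claims of Theorem~\ref{thm:upper}. For the lower bound, note that $D=N/M^{\eta c_-}\ge D_0$ if $\eta c_+\le1$, and that $D\ge D_0^{\eta c_+}\ge D_0$ otherwise. Now apply \eqref{eq:lowa}, using its first term when $\gamma\ge T^{-1/3}$ and its second term otherwise.
\end{proof}

\subsection{Square Loss}

In this subsection and the next, rates are stated up to factors $T^{o(1)}$ and are capped at $T$.

Square loss is regular with $c_-=0$ and $c_+=1/2$. Hence $D=N^{\max\{1,\eta/2\}}$, which does not depend on $M$: a correct prior does not improve the exponent. For $\eta\le2$ and $\gamma=0$ the regret is $\sqrt{NT}$. This is the rate obtained by ignoring the predictions and treating each expert as an unrelated arm. With the best $\eta$ and $\gamma$, Corollary~\ref{cor:tuned} gives
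\[
\min\{\sqrt{NT},\ T^{2/3}\}.
\]
So the exponent $2/3$ of~\cite{Li} cannot be improved once $N\ge T^{1/3}$, even for Bayes regret with a correct prior. The same tuned rate holds for every bounded regular loss, since $c_->0$ would force $\ell(f,1)\to\infty$ as $f\to0$.

\subsection{Logarithmic Loss}

Here $c\equiv1$, and the weights form the posterior with the likelihood raised to the power $\eta$. With a correct prior and $\gamma=0$, Theorem~\ref{thm:main} gives the regret
\[
\sqrt{TN^{|\eta-1|}}\quad\text{for }0<\eta\le2,\qquad\qquad(NT)^{1-1/\eta}\quad\text{for }\eta\ge2 .
\]
Flattening the likelihood is therefore as harmful as sharpening it by the same amount, although flattening is usually meant to encourage exploration. Beyond $\eta=2$, even two experts suffice to lose the rate $\sqrt T$.

Theorem~\ref{thm:upper} also shows how much tempering is harmless. If the prior is uniform and correct, $\eta\in[1/2,2]$ and $|\eta-1|\le1/\ln N$, then $D\le e$ and the Bayes regret with $\gamma=0$ is $O(\sqrt{KT}\ln^2(NT))$.

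\section{Discussions}

Within Generalized Thompson Sampling, the Bayesian meaning of the weights is necessary for the guarantee that Thompson Sampling enjoys on general expert classes. The reason is not prediction accuracy. For every regular loss with $\eta\le1/c_+$, the proof of Theorem~\ref{thm:upper} bounds the cumulative error $\sum_t\sum_j\bar w_{j,t}h_{j,t}$ by $O(\Lambda^2)$ with high probability. The losses differ in the weight they leave on the optimal arm when the data have not yet identified it. This explains why an analysis based on prediction loss alone stops at $T^{2/3}$.

The results bear on two design choices. First, Feel-Good Thompson Sampling~\cite{Zhang} adds an optimism term to square loss in order to obtain frequentist bounds. With binary rewards, square loss needs some such modification even when the prior is correct. Second, rewards in $[0,1]$ can be rounded randomly to $\{0,1\}$~\cite{AG}, which makes the Bernoulli likelihood exact. In the worst case this is polynomially better than using a Gaussian likelihood as a surrogate.

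Several questions remain open. The lower bound of Theorem~\ref{thm:main} uses adaptive contexts. For i.i.d.\ contexts, Theorem~\ref{thm:iid} shows that polynomially many experts cause linear regret, but it does not identify the smallest such polynomial. Our bounds are worst-case over expert classes, and structured classes may tolerate a much wider range of updates. It would also be useful to extend the formula to richer observations, such as the transitions seen in reinforcement learning.

\appendix
\section{Proof of Theorem~\ref{thm:iid}: Uniqueness of Bayes' Rule}

Absorb $\eta$ into $\ell$. If $\gamma>T^{-1/3}$, then $\gamma T\ge\sqrt{T/\gamma}$, and the instance with regret $\gamma T/4$ from the proof of Theorem~\ref{thm:lower} suffices. So assume $\gamma\le T^{-1/3}$. It is then enough to prove $R=\Omega(\min\{T,\sqrt{T/\gamma}\})$. We call the two arms safe and risky. All constants below are independent of $T$ and $\gamma$.

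\paragraph{Improper and constant losses.} If $\ell$ is not proper, there are $f,g$ with $d=\E_{r\sim f}[\ell(f,r)-\ell(g,r)]>0$. Take two experts and two equally likely contexts. In the first context, expert 1 predicts $f$ and expert 2 predicts $g$ for both arms. In the second, both predict $1/2$ for the safe arm, and they predict $1/2+\sigma$ and $1/2-\sigma$ respectively for the risky arm. Choose the constant $\sigma>0$ so small that their losses in this context differ by at most $d/2$.

Given $I=1$, the process $\ln(\bar w_{2,t}/\bar w_{1,t})$ has bounded increments with conditional mean at least $d/4$. By Azuma's inequality, $\Pr(\bar w_{2,t}\ge\bar w_{1,t})\ge1/2$ for all $t$ beyond a constant. On that event the safe arm is chosen in the second context with probability at least $1/2$. Hence $R=\Omega(T)$. If $\ell$ is proper with $c\equiv0$, the weights never change, and the second context alone gives $R=\Omega(T)$.

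\paragraph{The instance for all other losses.} Now $\ell$ is proper, and $c$ is continuous and is neither identically $0$ nor identically $1$. So there is $f$ with $\tau=c(f)\notin\{0,1\}$. Put $v=f(1-f)$. Let $\varsigma=1$ if $\tau<1$, and $\varsigma=-1$ if $\tau>1$. The small parameters $\beta,\sigma$ and the integer $N_0$ are chosen below.

There are $N_0$ \emph{varied} experts and $N_0$ \emph{plain} experts. A context is a vector $(z_j)_{j\le N_0}$ of independent coordinates, each equal to $1$ with probability $\beta$ and to $\beta$ otherwise. Thus $\E z\le2\beta$, while $\E z^2$ and $\operatorname{Var}z$ are both $\beta+O(\beta^2)$. All experts predict $f$ for the safe arm. For the risky arm, varied expert $j$ predicts $f+\varsigma\sigma z_j$, and every plain expert predicts $f-\varsigma\sigma\beta$.

One group always recommends the risky arm and the other always recommends the safe arm. With probability $1/2$ the true expert belongs to the first of these groups, and we fix such an $I$. A safe pull then costs at least $\beta\sigma$ and does not change the normalized weights.

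The probability of a risky pull does not depend on the current context. We may therefore draw the pairs (context, reward) of the successive risky pulls in advance, as an i.i.d.\ sequence. In each pair the coordinates $z_j$ with $j\ne I$ are independent of the reward $r$, and $|\E r-f|\le2\beta\sigma$.

\paragraph{The drift of the odds.} Let $\xi(y,r)=\ell(f,r)-\ell(f+y,r)$. By \eqref{eq:rep}, as $\sigma\to0$, uniformly over $|y|\le\sigma$ and $|f'-f|\le\sigma$,
\begin{equation}\label{eq:expand}
\xi(y,r)=\frac{\tau y(r-f)}v+o(\sigma),\qquad
\E_{r\sim f'}\,\xi(y,r)=\frac\tau v\Big(y(f'-f)-\frac{y^2}2\Big)+o(\sigma^2).
\end{equation}
Define $\Phi(r)=\ln\E_z\,e^{\xi(\varsigma\sigma z,r)}$ and $\chi(r)=\Phi(r)-\xi(-\varsigma\sigma\beta,r)$. Since $\Phi=\E_z\xi+\frac12\operatorname{Var}_z\xi+O(\sigma^3)$, \eqref{eq:expand} gives
\[
\E\chi(r)=\frac{\sigma^2}{2v}\big(\tau(\tau-1)\beta+O(\beta^2)\big)+o(\sigma^2).
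\]
Note that $\varsigma\tau(\tau-1)<0$. Fix $\beta$ small, and then $\sigma_0\le1$ small. We obtain constants $\alpha,C>0$ such that
\[
\varsigma\,\E\chi\le-\alpha\sigma^2\quad\text{and}\quad|\chi|\le C\sigma\qquad\text{for all }\sigma\le\sigma_0 .
\]

Let $X_u$ be the sum of $\chi(r)$ over the first $u$ risky pulls. Let $V_{j,u}$ be the product of $e^{\xi(\varsigma\sigma z_j,r)-\Phi(r)}$ over these pulls, and let $\bar V_u$ be its average over the varied experts. After $u$ risky pulls, the ratio of the weight recommending the risky arm to the weight recommending the safe arm is exactly
\[
\big(e^{X_u}\bar V_u\big)^\varsigma .
\]
Given the rewards, the $V_{j,u}$ with $j\ne I$ are independent. Each is a product of independent factors that have mean $1$ and equal $1+O(\sigma)$. Its second moment is therefore at most $e^{C'\sigma^2u}$ for a constant $C'$. If $I$ is a varied expert, the factors of $V_{I,u}$ are i.i.d. By \eqref{eq:expand}, their logarithms are $O(\sigma)$ with mean $O(\sigma^2)$. So $\E V_{I,u}\le e^{C'\sigma^2u}$, after enlarging $C'$.

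\paragraph{The regret.} Set
\[
\sigma=\min\{\sigma_0,(\gamma T)^{-1/2}\},\qquad J=\Big\lceil\frac{4\ln T}{\alpha\sigma^2}\Big\rceil .
\]
Since $\gamma\le T^{-1/3}$, we have $2J\le T/2$ for large $T$. Also $e^{2C'\sigma^2J}\le T^{k'}$ for a constant integer $k'$. Take $N_0=T^{k'+2}$.

Apply Chebyshev's inequality to the experts $j\ne I$, and Markov's inequality to $V_{I,u}$ if $I$ is varied. This gives $\Pr(|\bar V_u-1|>1/2)=O(T^{-2})$ for each $u\le2J$. By Kolmogorov's inequality,
\[
\Pr\Big(\max_{u\le2J}|X_u-\E X_u|>\alpha\sigma^2J/2\Big)\le\frac{8C^2}{\alpha^2\sigma^2J}=O(1/\ln T).
\]
So with probability $1-o(1)$, the sequence drawn in advance satisfies
\[
\big(e^{X_u}\bar V_u\big)^\varsigma\le2e^{-\alpha\sigma^2J/2}\le2T^{-2}\qquad\text{for all }J\le u\le2J .
\]
Condition on such a sequence. While the number of risky pulls lies in $[J,2J)$, each step is risky with probability at most $2T^{-2}+\gamma$. The expected number of risky pulls made in this range is thus at most $1+\gamma T\le2/\sigma^2$. By Markov's inequality, the count reaches $2J$ with probability at most $2/(\sigma^2J)=o(1)$. With probability $1-o(1)$ there are therefore at least $T/2$ safe pulls, and
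\[
R\ge\big(\tfrac14-o(1)\big)\,\beta\sigma T=\Omega\big(\min\{T,\sqrt{T/\gamma}\}\big).
\]
The instance has $2N_0\le T^{k'+3}$ experts, which completes the proof. \qed

\end{document}
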